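# Higher-Order Calibration up to Relabeling: A Cube-Root Law for the Snapshot Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order calibration gives estimates of aleatoric uncertainty a distribution-free meaning, at the price of collecting $k$ independent labels per instance. The usual uncertainty measures, however, ignore the names of the labels. We ask how large $k$ must be if the calibration guarantee ignores them too. With $\ell$ labels, we show that $k$-snapshots determine the mixture of *sorted* label distributions to worst-case Wasserstein error
$$\Theta\big(\min\{1,\ (\ell/k^2)^{1/3},\ \ell/k\}\big)$$
for all $\ell$ and $k$, with absolute constants. Thus a small error $\epsilon\ge 1/\ell$ takes $\Theta(\sqrt\ell/\epsilon^{3/2})$ labels per instance, against $\Theta(\ell/\epsilon)$ when names are kept. Equivalently, we prove a Jackson theorem for symmetric functions on the simplex that is sharp in both dimension and degree. Exact calibration up to relabeling is equivalent to calibration of all symmetric entropies, but the approximate notions separate polynomially: all symmetric Lipschitz entropies together take $\widetilde\Theta(\sqrt\ell/\epsilon)$ labels. The upper bounds are attained by a post-hoc procedure that sees only which labels in a snapshot coincide.

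## 1 Introduction

Ahdritz, Gollakota, Gopalan, Peale and Wieder [AGG+24] introduced higher-order calibration to give the split between aleatoric and epistemic uncertainty a provable meaning. A predictor outputs a mixture of label distributions, and this mixture must match the mixture of true label distributions over the instances that the predictor groups together. To check this one needs *$k$-snapshots*, which are $k$ independent labels for the same instance. With $\ell$ possible labels, their general bound gives error $\epsilon$ at $k=O(\ell^2/\epsilon^2)$.

For example, consider a group of questions on which a model is unsure, each with up to $\ell$ plausible answers. We may want to know how many of the questions have one dominant answer, how many have a few competing answers, and how many have a long tail. None of this depends on what the answers are. Neither do the Shannon entropy, the Brier entropy, the Bayes error or the top-five error.

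This symmetry appears in [AGG+24] as a caveat. Their Theorem 4.4 equates higher-order calibration with calibration of all concave entropies, and they observe that symmetric entropies do not suffice. We examine what can be gained from that loss:

> *How many labels per instance does higher-order calibration need, if it only has to hold up to relabeling?*

We obtain three results.

1. We determine the answer up to constant factors for every $\ell$ and $\epsilon$. The dependence on $\ell$ drops to $\sqrt\ell$, the dependence on $\epsilon$ has exponent $3/2$, and the saving ends at $\epsilon\approx1/\ell$.
2. We determine, up to one logarithm, the snapshot size needed for all symmetric Lipschitz entropies at once. It is polynomially smaller in $1/\epsilon$, although the two goals coincide at zero error.
3. We give a post-hoc procedure that attains both rates using only equality comparisons between labels.

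### 1.1 Technical overview

Let $\mathcal Y=\{1,\dots,\ell\}$ with $\ell\ge2$, and let $f^*:\mathcal X\to\Delta\mathcal Y$ give the true label distribution of each instance. Fix a partition of $\mathcal X$. The *Bayes mixture* $f^*([x])\in\Delta\Delta\mathcal Y$ is the law of $f^*(x')$ for a random $x'$ in the cell $[x]$. For $p\in\Delta\mathcal Y$, let $p^\downarrow$ be its decreasing rearrangement. For a mixture $\pi$, let $\pi^\downarrow$ be the law of $p^\downarrow$ when $p\sim\pi$. The Wasserstein distance $W_1$ is taken with respect to $\|\cdot\|_1$.

**Definition 1.1 (Sorted calibration).** A predictor $f:\mathcal X\to\Delta\Delta\mathcal Y$ is *$\epsilon$-sorted calibrated* if $W_1(f(x)^\downarrow,f^*([x])^\downarrow)\le\epsilon$ for all $x$.

Let $\mathrm{proj}_k\pi$ be the law of the histogram of $k$ independent draws from one $p\sim\pi$. This is all that an unlimited number of $k$-snapshots can reveal about $\pi$. The ambiguity that remains is
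$$\Gamma(\ell,k)=\sup\{W_1(\pi^\downarrow,\pi'^\downarrow):\mathrm{proj}_k\pi=\mathrm{proj}_k\pi'\}.$$
In particular, any predictor with $\mathrm{proj}_kf(x)=\mathrm{proj}_kf^*([x])$ for all $x$ is $\Gamma(\ell,k)$-sorted calibrated.

**Theorem 1.2 (Cube-root law).** For all $\ell\ge2$ and $k\ge1$, up to absolute constant factors,
$$\Gamma(\ell,k)\asymp\begin{cases}1,&k\le\sqrt\ell,\\ (\ell/k^2)^{1/3},&\sqrt\ell\le k\le\ell^2,\\ \ell/k,&k\ge\ell^2.\end{cases}$$

Next, let $d_{\rm ent}(\pi,\pi')$ be the supremum of $|\mathbb E_\pi G-\mathbb E_{\pi'}G|$ over symmetric, concave, 1-Lipschitz $G$. Define $\Gamma_{\rm ent}(\ell,k)$ as the supremum of $d_{\rm ent}$ over the same pairs of mixtures.

**Theorem 1.3 (Symmetric entropies).** For all $\ell\ge2$ and $k\ge1$,
$$\min\{1,\sqrt\ell/k\}\ \lesssim\ \Gamma_{\rm ent}(\ell,k)\ \lesssim\ \sqrt\ell\,\log\ell/k .$$

For $\epsilon$ below an absolute constant, the resulting snapshot sizes are as follows. The first row is a baseline (Remark B.3), and we do not claim it as new.

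| Goal, to error $\epsilon$ | Labels per instance |
|---|---|
| Higher-order calibration | $\Theta(\ell/\epsilon)$ |
| Sorted calibration | $\Theta(\min\{\sqrt\ell/\epsilon^{3/2},\ \ell/\epsilon\})$ |
| All symmetric Lipschitz entropies | $\sqrt\ell/\epsilon$, up to a factor $O(\log\min\{\ell,1/\epsilon\})$ |

### 1.2 Where the exponent comes from

By duality, Theorem 1.2 is about approximating symmetric Lipschitz functions by polynomials of degree $k$. Informally, a vector with entries of order $1/\ell$ has about $1/\epsilon$ distinguishable probability levels. Resolving one level takes degree $\sqrt\ell/\epsilon$. Degrees spent on different labels add in *Euclidean* norm, so resolving all levels takes degree $\epsilon^{-1/2}\cdot\sqrt\ell/\epsilon$.

For the upper bound we introduce an imaginary experiment that can measure the square roots of probabilities with band-limited noise. Its expected output is close to a low-degree polynomial, and its costs add in this Euclidean way. For the lower bound we hide one bit at each probability level. The level identifies the bit, so the bits survive sorting.

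### 1.3 Related work

**Calibration and mixture learning.** Second-order calibration is due to [JTDM24], and the general hierarchy to [AGG+24]. The recent minimax rates of [CRGF26] concern the number of instances when $\ell=k=2$. For binary labels, the optimal error $\Theta(1/k)$ is known [RSS14, LRSS15, TKV17]. Our post-hoc procedure uses the moment-fitting approach of [LRSS15]. Kingman [Kin78] showed that the coincidences in an infinite snapshot determine $\pi^\downarrow$. We give the sharp finite-$k$ form of this statement for distributions with at most $\ell$ atoms.

**Sorted distributions.** Estimating one distribution up to relabeling is well studied [VV17, HJW18]. There it suffices to control additive statistics $\sum_i\phi(p_i)$, which for 1-Lipschitz $\phi$ have degree-$k$ approximations with error $O(\sqrt\ell/k)$; see [BST26, Section 2.1]. For a mixture, additive statistics reveal only the average histogram of probabilities. Theorem 1.2 shows that their rate fails for the law of the sorted vector.

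**Polynomial approximation.** Dimension-explicit Jackson theorems go back to [NS64]. The gains from symmetry in [BDOT21] concern parameter counts and evaluation cost for smooth functions. The closest lower bounds we know are those of [BKT18], who prove approximate degree $\widetilde\Omega(\sqrt\ell)$ for entropy and distance from uniformity at constant accuracy.

**Borrowed techniques.** Our imaginary experiment is modeled on amplitude estimation [BHMT02] and the polynomial method [BBC+01]. Its estimator is a form of multilevel Monte Carlo [GNR15]. The lower bound adapts moment-matching priors [WY16], block composition of dual polynomials [She13], and the use of tail decay to discard invalid inputs [BKT18].

## 2 Formal setup and notation

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A function on $\Delta\mathcal Y$ is *symmetric* if it is invariant under permutations of $\mathcal Y$. Lipschitz constants refer to $\|\cdot\|_1$. The simplex has diameter 2, so after adding a constant a 1-Lipschitz function satisfies $|F|\le1$. We write $E_k(F)$ for the uniform distance on $\Delta\mathcal Y$ from $F$ to the polynomials of degree at most $k$.

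**Duality.** We have $\|p^\downarrow-p'^\downarrow\|_1=\min_\sigma\|p-\sigma p'\|_1$, where $\sigma$ ranges over permutations. Kantorovich–Rubinstein duality therefore gives
$$W_1(\pi^\downarrow,\pi'^\downarrow)=\sup\{\mathbb E_\pi F-\mathbb E_{\pi'}F:\ F\text{ symmetric and 1-Lipschitz}\}.\tag{2.1}$$
The next lemma is standard.

**Lemma 2.1.** For continuous $F$, the supremum of $|\mathbb E_\pi F-\mathbb E_{\pi'}F|$ over pairs with $\mathrm{proj}_k\pi=\mathrm{proj}_k\pi'$ equals $2E_k(F)$.

*Proof.* Snapshot probabilities are multiples of the moments of degree $k$. Since $\sum_ip_i=1$, two projections agree exactly when the mixtures agree on all polynomials of degree at most $k$. This gives the upper bound. If $E_k(F)>0$, the Hahn–Banach and Riesz theorems give a signed measure $\mu$ of norm 1 that annihilates these polynomials and has $\int F\,d\mu=E_k(F)$. Take $\pi=2\mu_+$ and $\pi'=2\mu_-$. ∎

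## 3 Sorted calibration

### 3.1 The optimal rate

Theorem 1.2 follows from (2.1), Lemma 2.1 and the next two statements. They are proved in Appendices A.2 and B.3.

**Theorem 3.1 (Symmetric Jackson theorem).** Every symmetric 1-Lipschitz $F$ satisfies $E_k(F)\lesssim\min\{1,(\ell/k^2)^{1/3},\ell/k\}$.

**Theorem 3.2 (Sharpness).** For every $\ell\ge2$ and $k\ge1$, some symmetric 1-Lipschitz $F$ satisfies $E_k(F)\gtrsim\min\{1,(\ell/k^2)^{1/3},\ell/k\}$.

### 3.2 Achieving sorted calibration

The *pattern* of a snapshot is the multiset of its nonzero label counts. Let $\mathrm{pat}_k\pi$ be its law under $\pi$. Given $N$ independent snapshots from a cell, our procedure outputs a mixture $\hat\pi$ whose pattern law is closest in $\|\cdot\|_1$ to the empirical pattern law. A minimizer exists by compactness.

**Theorem 3.3 (Post-hoc calibration from patterns).** For every Bayes mixture $\pi$,
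$$\mathbb E\,W_1(\hat\pi^\downarrow,\pi^\downarrow)\le\Gamma(\ell,k)+\frac{4\cdot8^k}{\sqrt N},\qquad \mathbb E\,d_{\rm ent}(\hat\pi,\pi)\le\Gamma_{\rm ent}(\ell,k)+\frac{4\cdot8^k}{\sqrt N}.$$
Conversely, for every $N$, any procedure that sees only the cell's $k$-snapshots, with their label names, has worst-case expected errors at least $\Gamma/2$ and $\Gamma_{\rm ent}/2$.

*Proof.* Let $F$ be symmetric and 1-Lipschitz, with $|F|\le1$. A best approximation $P$ of degree $k$ has $|P|\le2$ on the simplex. By averaging over permutations and multiplying monomials by powers of $\sum_ip_i$, we may take $P$ symmetric and homogeneous of degree $k$. The polarization identity gives $P(p)=\mathbb E_{y\sim p^{\otimes k}}\phi(y)$, where
$$\phi(y)=\frac1{k!}\sum_{S\subseteq[k]}(-1)^{k-|S|}P\Big(\sum_{j\in S}e_{y_j}\Big).$$
This function depends only on the pattern of $y$, and $|\phi|\le2\cdot2^kk^k/k!\le2(2e)^k$. Hence
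$$|\mathbb E_{\hat\pi}F-\mathbb E_\pi F|\le2E_k(F)+2(2e)^k\|\mathrm{pat}_k\hat\pi-\mathrm{pat}_k\pi\|_1.$$
There are at most $2^k$ patterns, so the empirical pattern law has expected error at most $\sqrt{2^k/N}$. By the choice of $\hat\pi$, the last norm is at most twice the empirical error. Take the supremum over $F$, then the expectation, and use $2\sqrt2e<8$.

For the converse, mixtures with equal projections generate identically distributed data. Apply the triangle inequality. ∎

Both rates are $\gtrsim1/k$, so $N=e^{O(k)}$ instances attain them. The pattern law depends only on $\pi^\downarrow$. The upper bounds therefore hold on any countable label space, provided each $f^*(x)$ has at most $\ell$ atoms. The atoms may vary with $x$, as in the question-answering example.

## 4 Uncertainty decompositions

As in [AGG+24], the aleatoric uncertainty estimate for an entropy $G$ is $\mathrm{AU}_G(f:x)=\mathbb E_{p\sim f(x)}G(p)$. The epistemic estimate is $G(\mathbb E_{p\sim f(x)}p)-\mathrm{AU}_G(f:x)$. Sorted calibration is exactly what symmetric entropies certify.

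**Theorem 4.1.** A predictor $f$ is $0$-sorted calibrated if and only if $\mathrm{AU}_G(f:x)=\mathbb E_{p\sim f^*([x])}G(p)$ for all $x$ and all symmetric, concave, Lipschitz $G$.

*Proof.* The forward direction holds because $G(p)=G(p^\downarrow)$. Conversely, a symmetric polynomial $P$ is the difference of $P-\lambda\|p\|_2^2$ and $-\lambda\|p\|_2^2$, and both are concave on the simplex for large $\lambda$. So the two mixtures agree on symmetric polynomials. These are dense in the continuous symmetric functions. ∎

This equivalence does not preserve the snapshot size. The next theorem, proved in Appendices A.3 and B.4, gives Theorem 1.3 through Lemma 2.1.

**Theorem 4.2.** (a) For $0<\epsilon\le1/2$, every symmetric concave 1-Lipschitz $G$ is within $O(\epsilon)$ of a polynomial of degree $O\big(\frac{\sqrt\ell}{\epsilon}\log\min\{\ell,1/\epsilon\}\big)$.

(b) For every $\ell\ge2$ and $k\ge1$, there is an $s$ such that the entropy $G_s(p)=\sum_i\min(p_i,s)$ satisfies $E_k(G_s)\gtrsim\min\{1,\sqrt\ell/k\}$.

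Mixtures with equal projections have equal centroids, so the bounds on $\Gamma_{\rm ent}$ apply to epistemic uncertainty too. For instance, at $k=\ell$ the snapshots determine every symmetric Lipschitz decomposition to error $\widetilde\Theta(\ell^{-1/2})$ and the sorted mixture to error $\Theta(\ell^{-1/3})$. The mixture itself can still have constant error.

## 5 Conclusion

Ignoring label names reduces the snapshot size for higher-order calibration by a factor of order $\max\{1,\sqrt{\ell\epsilon}\}$, and this is optimal.

Our bounds optimize labels per instance. At the optimal $k$, our bound on the number of instances is exponential in $k$, and we make no claim of computational efficiency. The best tradeoff between $k$ and $N$ for sorted calibration is left open, as is whether the logarithm in Theorem 1.3 is needed.

## A Proofs from Sections 3 and 4: upper bounds

### A.1 From experiments to polynomials

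Given $p\in\Delta\mathcal Y$, put
$$q_i=\frac{p_i}2+\frac1{2\ell},\qquad v_i=\sqrt{q_i},\qquad a=\frac1{\sqrt{2\ell}}.$$
Then $\|v\|_2=1$ and $v_i\in[a,1]$.

Let $Z$ have density $\kappa(z)\propto(\sin(z/6)/z)^6$. It is symmetric and has a finite fourth moment. Bernstein's inequality [Boa54, Chapter 11] states that an integrable entire function $g$ of exponential type at most 1 satisfies $\|g'\|_{L^1}\le\|g\|_{L^1}$. Hence $\|\kappa^{(j)}\|_{L^1}\le1$ for all $j$.

We allow two operations.

- A *draw* returns a label $y\sim q$.
- A *probe* of label $i$ at frequency $t$ returns $|v_i+Z/t|$, with a fresh copy of $Z$.

An *experiment of cost $B$* first makes a fixed number of draws, at most $B$. As a function of these draws, it chooses finitely many probes with $\sum_i\tau_i^2\le B^2$, where $\tau_i$ is the sum of the frequencies used on label $i$. Its output is a measurable function of all the results. Experiments serve only to construct polynomials; the procedure of Section 3.2 makes no probes.

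**Lemma A.1.** If an experiment of cost $B$ outputs $X\in[-1,1]$, then for $0<\delta\le1$ the function $p\mapsto\mathbb EX$ is within $\delta$ of a polynomial of degree at most $7B+\log_2(1/\delta)$.

*Proof.* Fix the tuple $y$ of draws, and let $(i_b,t_b)_b$ be the resulting probes. The conditional expected output has the form
$$\Psi_y(v)=\int\psi_y\big((|w_b|)_b\big)\prod_bt_b\,\kappa\big(t_b(w_b-v_{i_b})\big)\,dw,\qquad|\psi_y|\le1.$$
This formula defines a smooth function on $\mathbb R^\ell$ that is even in each coordinate. For a unit vector $v$, the Leibniz rule and the bounds on $\kappa^{(j)}$ give
$$\Big|\frac{d^n}{d\theta^n}\Psi_y(\theta v)\Big|\le\Big(\sum_bt_b|v_{i_b}|\Big)^n=\Big(\sum_i\tau_i|v_i|\Big)^n\le B^n.$$
Take $n=\lceil\max\{2eB,\log_2(1/\delta)\}\rceil$. On the unit sphere, the Taylor polynomial of $\Psi_y$ at $0$ of degree $n-1$ has error at most $B^n/n!\le2^{-n}\le\delta$. By evenness it is a polynomial in $q$, and hence in $p$.

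Finally, $\mathbb EX=\sum_y\big(\prod_jq_{y_j}\big)\Psi_y(v)$. The weights are nonnegative, sum to one, and have degree at most $B$. Replace each $\Psi_y$ by its Taylor polynomial. ∎

**Corollary A.2.** Let $F$ be 1-Lipschitz, and let $\Phi$ map $\Delta\mathcal Y$ into a separable normed space with $|F(p)-F(p')|\le8\|\Phi(p)-\Phi(p')\|$. Let $0<\epsilon\le1$. Suppose an experiment of cost $B\ge1/\epsilon$ outputs $\hat\Phi$ with $\mathbb E\|\hat\Phi-\Phi(p)\|\lesssim\epsilon$ for all $p$. Then $F$ is within $O(\epsilon)$ of a polynomial of degree $O(B)$.

*Proof.* Assume $|F|\le1$. Let $X$ be $\inf_{p'}\{F(p')+8\|\hat\Phi-\Phi(p')\|\}$, clipped to $[-1,1]$. Then $|X-F(p)|\le8\|\hat\Phi-\Phi(p)\|$. Apply Lemma A.1 with $\delta=\epsilon$. ∎

As a first application, take $\Phi(p)=q$. Probe every label at $t=\sqrt\ell/\epsilon$ and square the results. The cost is $\ell/\epsilon$, and the expected error in $\|\cdot\|_1$ is $\lesssim\sum_iv_i/t+\ell/t^2\lesssim\epsilon$. Thus
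$$E_k(F)\lesssim\min\{1,\ell/k\}\quad\text{for every 1-Lipschitz }F.\tag{A.1}$$

### A.2 Proof of Theorem 3.1

For $u\in[a,1]$ define
$$M_p(u)=\sum_iq_i\mathbf 1[v_i>u],\qquad\text{with the norm}\quad\|M\|=\int_a^1|M(u)|\,\frac{du}u.$$

**Lemma A.3.** $\|p^\downarrow-p'^\downarrow\|_1\le8\|M_p-M_{p'}\|$.

*Proof.* The left side equals $2\|q^\downarrow-q'^\downarrow\|_1$. By Kantorovich–Rubinstein duality on the line, $\|q^\downarrow-q'^\downarrow\|_1=\sum_i\phi(q_i)-\sum_i\phi(q'_i)$ for some 1-Lipschitz $\phi$ with $\phi(0)=0$. The function $g(u)=\phi(u^2)/u^2$ satisfies $|g'(u)|\le4/u$ almost everywhere, and
$$\sum_i\phi(q_i)=\sum_iq_i\,g(v_i)=g(a)+\int_a^1g'(u)M_p(u)\,du.$$
Subtract the same identity for $p'$. ∎

**Lemma A.4.** For $1/\ell\le\epsilon\le1$, an experiment of cost $O(\sqrt\ell/\epsilon^{3/2})$ outputs $\hat M$ with $\mathbb E\|\hat M-M_p\|\lesssim\epsilon$.

*Proof.* Let $t_r=2^r/\sqrt\epsilon$, and let $R\ge1$ be the first index with $t_R\ge\sqrt\ell/\epsilon$. Put $j_r=t_r/\sqrt\ell$, so that $j_0=(\ell\epsilon)^{-1/2}$ and $j_R<2/\epsilon$. For $1\le r\le R$ set
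$$m_r=\Big\lceil\epsilon^{-2}\min\{j_r^{-1/2},\ \epsilon^{-1/2}j_r^{-3/2}\}\Big\rceil.$$
The number inside the ceiling is at least $1/3$, so rounding costs only a constant factor.

*The experiment.* For $1\le r\le R$, let $v_i^r$ be a probe of $i$ at frequency $t_r$, clipped to $[a,1]$. Then $|v_i^r-v_i|\le|Z_{ir}|/t_r$, where $Z_{ir}$ is the noise of that probe. Set $v_i^0=a$. We regard all these values as defined in advance, but perform each probe only if it is used, and only once.

Let $S$ be the set of labels seen in $\lceil1/\epsilon\rceil$ draws. For each $r$, make $m_r$ further draws $y_{r,1},\dots,y_{r,m_r}$. With
$$\Delta_r(y,u)=\mathbf 1[y\notin S]\big(\mathbf 1[v_y^r>u]-\mathbf 1[v_y^{r-1}>u]\big),$$
output
$$\hat M(u)=\sum_{i\in S}(v_i^R)^2\,\mathbf 1[v_i^R>u]+\sum_{r=1}^R\frac1{m_r}\sum_{n=1}^{m_r}\Delta_r(y_{r,n},u).$$

*Cost.* Since $\ell\epsilon\ge1$, the number of draws is
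$$\lesssim\epsilon^{-2}j_0^{-1/2}=\epsilon^{-2}(\ell\epsilon)^{1/4}\le\sqrt\ell/\epsilon^{3/2}.$$
Each $\tau_i$ is at most twice the largest frequency used on $i$. Therefore
$$\sum_i\tau_i^2\le4|S|t_R^2+4\sum_rm_rt_r^2\lesssim\ell\epsilon^{-3}+\ell\epsilon^{-5/2}\sum_rj_r^{1/2}\lesssim\ell\epsilon^{-3}.$$

*Bias.* Let $\bar M$ be the expectation of $\hat M$ given $S$ and all the $v_i^r$. The sum over $r$ telescopes, and $\mathbf 1[v_i^0>u]=0$. Hence
$$\bar M(u)-M_p(u)=\sum_iq_i\big(\mathbf 1[v_i^R>u]-\mathbf 1[v_i>u]\big)+\sum_{i\in S}\big((v_i^R)^2-q_i\big)\mathbf 1[v_i^R>u].$$
The $i$th term of the first sum has norm at most $q_i|Z_{iR}|/(at_R)$. For the second sum, use $\ln(v_i^R/a)\le v_i^R/a$. Also $v_i^R\le v_i(1+2|Z_{iR}|)$, because $1/t_R\le2a$. So its $i$th term has norm at most
$$|v_i^R-v_i|\,(v_i^R+v_i)\,\frac{v_i^R}a\lesssim\frac{q_i(1+|Z_{iR}|)^3}{at_R}.$$
Summing over $i$ gives $\mathbb E\|\bar M-M_p\|\lesssim1/(at_R)\lesssim\epsilon$.

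*Fluctuation.* Let $D_r(u)$ be the $r$th average in $\hat M(u)$ minus its conditional mean. For a fresh draw $y$, put $\beta_r(u)=\Pr[\Delta_r(y,u)\ne0]$, over all the randomness. Then $\mathbb ED_r(u)^2\le\beta_r(u)/m_r$. Moreover,
$$\int_a^1\beta_r(u)\,du=\mathbb E\big[|v_y^r-v_y^{r-1}|\,\mathbf 1[y\notin S]\big]\lesssim1/t_r.$$
For $r\ge2$ this follows from the probe errors. For $r=1$ we also use
$$\mathbb E\big[|v_y-v_y^0|\,\mathbf 1[y\notin S]\big]\le\sum_iq_i\sqrt{q_i}\,e^{-q_i/\epsilon}\le\sqrt\epsilon=1/t_0.$$
Since $\beta_r\le1$, Hölder's inequality gives, for $\theta\in\{1/8,1/2\}$,
$$\int_a^1\beta_r^{1/2}\frac{du}u\le\int_a^1\beta_r^{\theta}\frac{du}u\le\Big(\int_a^1\beta_r\Big)^\theta\Big(\int_a^\infty u^{-1/(1-\theta)}du\Big)^{1-\theta}\lesssim(at_r)^{-\theta}\lesssim j_r^{-\theta}.$$
We also have $m_r^{-1/2}\le\epsilon(j_r^{1/4}+\epsilon^{1/4}j_r^{3/4})$. Together these give
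$$\mathbb E\|D_r\|\lesssim\epsilon\Big(\min\{j_r^{1/8},j_r^{-1/4}\}+(\epsilon j_r)^{1/4}\Big).$$
The $j_r$ double at each step and stay below $2/\epsilon$, so these bounds sum to $O(\epsilon)$. Since $\hat M-\bar M=\sum_rD_r$, the lemma follows. ∎

*Proof of Theorem 3.1.* By (A.1), it remains to prove $E_k(F)\lesssim(\ell/k^2)^{1/3}$ for $k\le\ell^2$. Take $\epsilon=C(\ell/k^2)^{1/3}\ge1/\ell$ for a large constant $C$. If $\epsilon>1$, the claim follows from $E_k(F)\le1$. Otherwise, Lemmas A.3 and A.4 let us apply Corollary A.2 with $\Phi(p)=M_p$. The resulting degree is $O(k/C^{3/2})$, which is at most $k$ for large $C$. ∎

### A.3 Proof of Theorem 4.2(a)

Concavity lets us use a weaker distance. For $s\in[0,1]$ let $\Lambda_p(s)=\sum_i\min(q_i,s)$.

**Lemma A.5.** If $G$ is symmetric, concave and 1-Lipschitz, then $|G(p)-G(p')|\le4\|\Lambda_p-\Lambda_{p'}\|_\infty$.

*Proof.* The $r$ largest entries of $q$ sum to $\min_s\{rs+1-\Lambda_p(s)\}$. Let $L_r(p)$ be the sum of the $r$ largest entries of $p$. It follows that $|L_r(p)-L_r(p')|\le2\|\Lambda_p-\Lambda_{p'}\|_\infty$.

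By symmetry and continuity, assume that $p$ and $p'$ are positive and strictly decreasing. Let $w$ be a supergradient of $G$ at $p$. Comparing $p$ with its transpositions gives $w_1\le\dots\le w_\ell$. Moving a little mass from label $\ell$ to label $1$ gives $w_\ell-w_1\le2$. Summation by parts yields
$$G(p')-G(p)\le\langle w,p'-p\rangle=\sum_{r<\ell}(w_r-w_{r+1})\big(L_r(p')-L_r(p)\big)\le4\|\Lambda_p-\Lambda_{p'}\|_\infty.$$
Now exchange $p$ and $p'$. ∎

We also need a standard maximal inequality.

**Lemma A.6.** Let $(\xi_n,U_n)$ be finitely many independent pairs in $\mathbb R\times[a,1]$. Let each function $\gamma_s$ be bounded by 1 and have total variation at most 2. Then
$$\mathbb E\sup_s\Big|\sum_n\big(\xi_n\gamma_s(U_n)-\mathbb E\,\xi_n\gamma_s(U_n)\big)\Big|\le12\Big(\sum_n\mathbb E\xi_n^2\Big)^{1/2}.$$

*Proof.* Symmetrize with random signs $\sigma_n$, losing a factor 2. Condition on the pairs and order them by $U_n$. Summation by parts bounds the supremum by three times the largest absolute partial sum of the $\sigma_n\xi_n$. Apply Doob's $L^2$ inequality and then Jensen's inequality. ∎

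*Proof of Theorem 4.2(a).* This time let $t_r=2^r\max\{\sqrt\ell,1/\epsilon\}$ and $R=\lceil\log_2\min\{\sqrt\ell,1/\epsilon\}\rceil\ge1$. Then $\sqrt\ell/\epsilon\le t_R<2\sqrt\ell/\epsilon$. For all $0\le r\le R$, let $v_i^r$ be a probe at frequency $t_r$, clipped to $[a,1]$ and performed only if used. Put
$$g_s(u)=\min\{1,s/u^2\},\qquad\Lambda^r(s)=\sum_iq_i\,g_s(v_i^r).$$
We have $\Lambda_p(s)=\sum_iq_ig_s(v_i)$, and $g_s'(u)=-2\gamma_s(u)/u$ with $\gamma_s(u)=(s/u^2)\mathbf 1[u^2>s]$. Both families $g_s$ and $\gamma_s$ satisfy the hypothesis of Lemma A.6. Since $|g_s'|\le2/a$, we have $\mathbb E\|\Lambda^R-\Lambda_p\|_\infty\lesssim\epsilon$. We estimate $\Lambda^R-\Lambda^0$ and $\Lambda^0$ separately, applying Lemma A.6 conditionally on all the $v_i^r$.

*The increments.* For $1\le r\le R$, average $g_s(v_y^r)-g_s(v_y^{r-1})$ over $m_r=\lceil R\ell/(\epsilon t_r)^2\rceil$ draws $y$, and add these averages. The contribution of one draw is $\mathbb E_U[\xi\gamma_s(U)]$, where $U$ is uniform between $v_y^{r-1}$ and $v_y^r$ and
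$$\xi=-\frac{2(v_y^r-v_y^{r-1})}{m_rU}.$$
By Jensen's inequality and Lemma A.6, the expected uniform error is
$$\lesssim\Big(\sum_{r=1}^R\frac{\ell}{m_rt_r^2}\Big)^{1/2}\le\epsilon.$$
The number of draws is $\lesssim R\min\{\epsilon^{-2},\ell\}\le R\sqrt\ell/\epsilon$. The probes satisfy $\sum_i\tau_i^2\le4\sum_rm_rt_r^2\lesssim R^2\ell/\epsilon^2$.

*The base term.* If $\epsilon\ge\ell^{-1/2}$, then $t_0=\sqrt\ell$. Average $g_s(v_y^0)$ over $\lceil\epsilon^{-2}\rceil$ draws.

If $\epsilon<\ell^{-1/2}$, then $t_0=1/\epsilon$. Probe every label a second time at $t_0$, and let $W_i$ be the square of the result minus $\epsilon^2\mathbb EZ^2$. Then $\mathbb EW_i=q_i$ and $\sum_i\operatorname{Var}W_i\lesssim\epsilon^2+\ell\epsilon^4\lesssim\epsilon^2$. Use the estimate $\sum_iW_i\,g_s(v_i^0)$, and take $\xi_i=W_i-q_i$ in Lemma A.6.

In both cases the base term has cost $O(\sqrt\ell/\epsilon)$ and expected uniform error $O(\epsilon)$. The total cost is $O(R\sqrt\ell/\epsilon)$. Lemma A.5 and Corollary A.2 finish the proof. ∎

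## B Proofs from Sections 3 and 4: lower bounds

Throughout this appendix, $V=10^3$, $K=10^4$ and $z=1/(4\sqrt\ell)$.

### B.1 Hiding one bit

**Lemma B.1.** For every integer $D\ge1$ there are finitely supported distributions $\nu_0$ on the even integers and $\nu_1$ on the odd integers with the following properties. Their moments agree up to degree $D$, we have $\nu_0(0)\ge1/V$, and both satisfy $\mathbb E[J^2e^{J^2/(16D)}]\le V$.

*Proof.* Choose an odd $\alpha\in\{D,D+1\}$ and let $n=4\alpha\le8D$. With $T_\alpha$ the Chebyshev polynomial, put
$$Q(j)=\Big(\frac{T_\alpha(j/n)}{\alpha j/n}\Big)^4,\qquad w(j)=Q(j)\binom{2n}{n+j}\Big/\binom{2n}n\qquad(|j|\le n).$$
Here $Q$ is a nonnegative polynomial of degree $n-4$, with $Q(0)=1$ and $Q(j)\le256/j^4$ for $1\le|j|\le n$. The ratio of binomial coefficients equals $\prod_{i=1}^{|j|}\big(1-\frac{2i-1}{n+i}\big)\le e^{-j^2/(2n)}$.

The $2n$th finite difference annihilates polynomials of degree below $2n$. So $\sum_j(-1)^jw(j)j^c=0$ for integers $0\le c\le D$. In particular the even and odd parts of $w$ have the same mass, which lies between $1$ and $1+512\zeta(4)<V$. Normalize them to get $\nu_0$ and $\nu_1$. The required expectation is at most $512\zeta(2)<V$. ∎

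### B.2 Hiding many bits

Fix an integer $1\le m\le\min\{k,\ell-1\}$. Take $m$ blocks of $\lfloor(\ell-1)/m\rfloor$ coordinates each. Their total number $d$ satisfies $\ell/4\le d\le\ell-1$. Choose centers $z_1,\dots,z_m\in[0,2z]$ and a step
$$0<h\le K^{-1}\min\{\sqrt m/k,\ z\}.$$
Apply Lemma B.1 with $D=\lceil200k/m\rceil\le201k/m$.

For $b\in\{0,1\}^m$, define a random $v\in\mathbb R^d$ by setting, independently for each coordinate $i$ of block $r$,
$$v_i=z_r+hJ_i,\qquad J_i\sim\nu_{b_r}.$$
Write $\mathbb E_b$ for its expectation. When $\|v\|_2\le1$, let
$$p(v)=(v_1^2,\dots,v_d^2,\ 1-\|v\|_2^2,\ 0,\dots,0)\in\Delta\mathcal Y.$$
We call the entry $1-\|v\|_2^2$ the *slack*.

**Lemma B.2.** There are a code $\mathcal C\subseteq\{0,1\}^m$ with pairwise Hamming distances above $m/4$, and weights $(\lambda_b)_{b\in\mathcal C}$ with $\sum_b\lambda_b=0$ and $\sum_b|\lambda_b|=1$, such that every continuous $F$ satisfies
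$$E_k(F)\ge\Big|\sum_{b\in\mathcal C}\lambda_b\,\mathbb E_b\big[F(p(v));\ \|v\|_2\le1\big]\Big|-2e^{-3k}\|F\|_\infty.$$

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. A maximal code therefore has at least $e^{m/8}$ words. Multilinear polynomials of degree at most $m/100$ form a space of dimension at most $(100e)^{m/100}<e^{m/8}$. So some nonzero $\lambda$ on $\mathcal C$ annihilates them all, and we normalize it.

A monomial in $v$ of degree at most $2k$ has degree above $D$ in at most $m/100$ blocks. Its expectation under $\mathbb E_b$ depends only on the bits of those blocks. Hence
$$\sum_b\lambda_b\,\mathbb E_bQ(v)=0\qquad\text{whenever }\deg Q\le2k.\tag{B.1}$$

Let $P$ be a best approximation to $F$ of degree $k$. Then $Q(v)=P(p(v))$ is a polynomial of degree at most $2k$, bounded by $2\|F\|_\infty$ on the unit ball. A univariate polynomial of degree at most $n$ that is bounded by 1 on $[-1,1]$ is bounded by $|T_n(\theta)|\le(2|\theta|)^n$ for $|\theta|\ge1$. Applying this on lines through the origin gives
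$$|Q(v)|\le2\|F\|_\infty(2\|v\|_2)^{2k}\qquad\text{for }\|v\|_2>1.$$

Put $\omega=h^2\|J\|_2^2$. The vector of centers has norm at most $1/2$. So $\|v\|_2>1$ implies $\omega>1/4$ and $\|v\|_2\le2\sqrt\omega$, and then
$$(2\|v\|_2)^{2k}\le(16\omega)^k\le e^{16k\omega}\le e^{32k\omega-4k}.$$
The bound on $h$ gives $32kh^2\le1/(16D)$ and $32V\ell h^2\le1$. By $e^x\le1+xe^x$ and Lemma B.1,
$$\mathbb E_be^{32k\omega}\le(1+32kh^2V)^d\le e^k.$$
Thus the event $\|v\|_2>1$ contributes at most $2e^{-3k}\|F\|_\infty$ to (B.1) in absolute value. The same bound holds for its complement, since the two contributions cancel. On the complement, $|F(p(v))-Q(v)|\le E_k(F)$. ∎

### B.3 Proof of Theorem 3.2

Take
$$h=K^{-1}\min\{\sqrt m/k,\ z/m\},\qquad z_r=z+(r-\tfrac12)Kh.$$
Call coordinate $i$ *stray* if $|J_i|\ge K/2$. A coordinate of block $r$ that is not stray lies on the lattice $z+h\mathbb Z$, inside the window
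$$\big(z+(r-1)Kh,\ z+rKh\big)\subseteq[z,2z].$$
The windows are disjoint. So the value of such a coordinate determines both $r$ and the parity $b_r$ of $J_i$.

Call an outcome *typical* if $\|J\|_2^2\le10Vd$. By Markov's inequality this has probability at least $0.9$ under every $b$. A typical outcome has at most $40Vd/K^2\le d/16$ stray coordinates. It also has $\|v\|_2\le1/2+h\sqrt{10V\ell}\le0.6$, so its slack exceeds $1/2$.

*Sorting keeps codewords apart.* Let $v,v'$ be typical outcomes for distinct $b,b'\in\mathcal C$. Consider any matching between the entries of $p(v)$ and those of $p(v')$. At least $d/4$ coordinates of $v$ lie in blocks where $b$ and $b'$ differ. At least $d/8$ of these are neither stray nor matched to a stray coordinate.

Each such entry $v_i^2\in[z^2,4z^2]$ is matched to zero, to the slack, or to the square of a different lattice point in $[z,2z]$. In all three cases the difference is at least $2zh$. Therefore
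$$\|p(v)^\downarrow-p(v')^\downarrow\|_1\ge\frac{dzh}4\ge\frac{\sqrt\ell\,h}{64}=:\rho.$$

*The hard function.* Let $A$ be the finite, nonempty set of all $p(v)$ with $v$ typical for some $b$ with $\lambda_b>0$. Define
$$F(p)=\max\Big\{-\frac\rho2,\ \frac\rho2-\min_{p'\in A}\|p^\downarrow-p'^\downarrow\|_1\Big\}.$$
This function is symmetric, 1-Lipschitz and bounded by $\rho/2$. On typical outcomes for $b$ with $\lambda_b\neq0$, it equals $\operatorname{sign}(\lambda_b)\rho/2$. Lemma B.2 gives
$$E_k(F)\ge(0.9-0.1)\frac\rho2-e^{-3k}\rho\ge\frac\rho3\gtrsim\min\Big\{\frac{\sqrt{m\ell}}k,\ \frac1m\Big\}.$$

*Choosing $m$.*

- If $k\le\sqrt\ell$, take $m=1$. The bound is $\gtrsim1$.
- If $\sqrt\ell\le k\le\ell^2$, let $\mu=(k^2/\ell)^{1/3}\in[1,\ell]$ and take $m=\lceil\mu/2\rceil$. Since $\sqrt{\mu\ell}/k=1/\mu$, the bound is $\gtrsim(\ell/k^2)^{1/3}$.
- If $k\ge\ell^2$, take $m=\ell-1$. The bound is $\gtrsim\ell/k$.

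In each case $1\le m\le\min\{k,\ell-1\}$, as required. ∎

**Remark B.3 (Keeping the names).** For $k\ge\ell$, take $m=\ell-1$, all centers equal to $3z/2$, and $h=K^{-1}\min\{\sqrt m/k,z\}$. The same argument, with the identity matching and without sorting, gives a 1-Lipschitz $F$ with $E_k(F)\gtrsim\sqrt\ell\,h\gtrsim\ell/k$. With (A.1) and monotonicity in $k$, this gives the baseline in Section 1.1.

### B.4 Proof of Theorem 4.2(b)

Since $E_k$ is nonincreasing in $k$, we may assume $k\ge4$. Use the parameters of Appendix B.3 with $m=1$. Then $d=\ell-1$ and $\lambda_0=-\lambda_1=\pm1/2$. Put $s=z_1^2$, $\eta=zh$ and $\phi(u)=\max\{0,\eta-|u-s|\}$, and let
$$F(p)=\sum_i\phi(p_i)=2G_s(p)-G_{s-\eta}(p)-G_{s+\eta}(p).$$
Then $0\le F\le\ell\eta$.

We have $\phi(v_i^2)=\eta$ when $J_i=0$, and $\phi(v_i^2)=0$ when $1\le|J_i|<K/2$. Hence
$$\mathbb E_0\phi(v_i^2)\ge\eta/V,\qquad\mathbb E_1\phi(v_i^2)\le4V\eta/K^2.$$
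When $\|v\|_2^2\le1/2$, the slack and the zero entries contribute nothing, so $F(p(v))=\sum_{i\le d}\phi(v_i^2)$. This event fails only if $h\|J\|_2>1/5$, which has probability at most $25V\ell h^2\le2V/K^2$. The two expectations in Lemma B.2 therefore differ by at least
$$\frac{\ell\eta}2\Big(\frac1V-\frac{4V}{K^2}\Big)-\frac{4V\ell\eta}{K^2}\ge\frac{\ell\eta}{4V}.$$
It follows that
$$E_k(F)\ge\ell\eta\Big(\frac1{8V}-2e^{-12}\Big)\gtrsim\sqrt\ell\,h\gtrsim\min\{1,\sqrt\ell/k\}.$$
Since $E_k$ is a seminorm, one of $G_{s-\eta}$, $G_s$ and $G_{s+\eta}$ has approximation error at least $E_k(F)/4$. ∎
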